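# Optimal Image Recovery in Perturbed Fourier Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Fourier transform of an $s$-sparse image in $d\ge2$ dimensions is measured at $M$ frequencies, each displaced by its own unknown random vector of size comparable to the grid spacing. Every measurement then brings at least as many new unknowns as equations. Treating the displacements as noise gives an error of order $\sqrt{s/M}$. We show that this is far from optimal. For images with random support, random phases and comparable magnitudes, the optimal error without additive noise, modulo a linear phase, is of order $(s/M)^2$ in two dimensions and $s/M$ in three. More generally, we determine up to constant factors the number of measurements needed for a prescribed accuracy, in every dimension $d\ge 2$ and for additive noise up to the size of the signal. The upper bound is attained by a polynomial-time algorithm that tracks the caustics of the Fourier transform. The lower bound holds for every estimator and every non-adaptive choice of base frequencies.

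## I. Introduction

A sparse image can be reconstructed from a small number of its Fourier coefficients [2], provided that their frequencies are known. In magnetic resonance imaging and tomography they are known only approximately. Malhotra, Pandotra, Rajwade and Gurumoorthy [1] proposed to estimate the frequency errors together with the image. They obtained uniqueness results when the errors share a few parameters, and for a linearized, fully sampled model in one dimension. They left open the theory of the non-linear compressive problem in which every measurement has its own error.

This paper treats that problem for images. A measurement supplies two real numbers, while its frequency error has $d\ge2$ components. It is therefore natural to expect that the errors can only be averaged out.

This expectation is wrong for $d\le5$. The Fourier transform is a smooth map from $\mathbb R^d$ to the plane, and such a map has folds. The image of a fold is a curve called a *caustic*. Near a definite fold, a measurement can fall on only one side of the caustic, and it falls within distance $\epsilon$ of it with probability of order $\epsilon^{(d-1)/2}$. Such a measurement constrains the image to accuracy $\epsilon$. We prove that, without additive noise and for $d\le4$, about $s$ of them are necessary and sufficient once the support has been found.

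### A. Relation to Previous Work

Herman and Strohmer [3] treat a perturbation of the sensing matrix as noise, and the recovery bound in [1] builds on their analysis. Alberti et al. [4] treat sensor displacements in the same way. These bounds contain a term that does not decrease with $M$. In [5] the off-grid locations are known. Self-calibration results such as [6] concern unknown gains in a low-dimensional subspace.

Random timing jitter in one dimension has been studied since Balakrishnan [7]. The closest work is that of Weller and Goyal [8], who evaluate the Cramér–Rao bound numerically and show by simulation that non-linear estimators outperform linear ones. Uniqueness under parametric constraints on the locations is studied in [9]. We know of no earlier result that gives the optimal error for the present problem, or a rate faster than $M^{-1/2}$.

That a singular density permits fast estimation is classical. For one unknown parameter, the exponent $2/(d-1)$ found below for $d\le4$ is the one suggested by the theory of Ibragimov and Has'minskii [10]. That theory does not give the dependence on $s$ or an efficient algorithm. Nor does it say whether caustics determine an image stably.

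Several tools are borrowed. Lemma 2 is a Fourier analogue of results of Hall and Li [11] and Leeb [12], and uses the second-order correlation condition of [13]. The lower bound combines the idea of the van Trees inequality [14] with Malliavin-type integration by parts, as used in statistics in [15]. The algorithm centres its statistic by simulation, as in [16].

**Contributions:** Let $N$ be the number of pixels and $\sigma\le1$ the level of additive noise. For the model of Section II, order $s\log N$ measurements are necessary even when $\sigma=0$. Once $M\ge Cs\log N$, the optimal error has the following order, and it is attained in polynomial time.

| Dimension | Optimal error |
|---|---|
| $d=2$ | $(s/M)^2+\sigma^{3/4}\sqrt{s/M}$ |
| $d=3$ | $s/M+\sigma^{1/2}\sqrt{s/M}$ |
| $d=4$ | $(s/M)^{2/3}+\sigma^{1/4}\sqrt{s/M}$ |
| $d=5$ | $\sqrt{s/M}\,\big/\sqrt{\log(2+1/(\sigma+s/M))}$ |
| $d\ge6$ | $\sqrt{s/M}$ |

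### B. Organization of the Paper

Section II sets up the model and Section III describes the algorithm. Section IV states and proves the two main theorems. Section V discusses their scope.

## II. Problem Definition

Fix $d\ge2$, $r\in(0,1)$, $L>1$ and $0<\alpha<\min\{1,4/(d+1)\}$. For $d=2,3$, every $\alpha<1$ is allowed. Positive constants $c,C$ depend only on these parameters and may change from line to line. Put $k=d-1$ and $\iota=\sqrt{-1}$. Complex spaces carry their real inner product $\langle\cdot,\cdot\rangle$. Subscripts $R$ and $I$ denote real and imaginary parts.

Let $n$ be odd, $\Omega=\{-\frac{n-1}2,\dots,\frac{n-1}2\}^d$ and $N=n^d$. For $x\in\mathbb C^\Omega$ and $t\in\mathbb R^d$, define
$$f_x(t)=\sum_{j\in\Omega}x_je_j(t),\qquad e_j(t)=e^{-\iota\omega_j\cdot t},\qquad \omega_j=2\pi j/n .$$
The measurements are
$$y_i=f_x(u_i+\delta_i)+\sigma\eta_i,\qquad 1\le i\le M. \tag{1}$$
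The base frequencies $u_i$ are known and uniform on $\Omega$. The perturbations $\delta_i$ are unknown and uniform on $[-r,r]^d$. The $\eta_i$ are standard Gaussian in $\mathbb R^2=\mathbb C$. These variables are independent of each other and of $x$. The numbers $r$, $s$ and $\sigma\in[0,1]$ are known.

The image is generated as follows.

1. Its support $S$ is a uniformly random subset of $\Omega$ of size $s\le N^\alpha$.
2. Given $S$, the magnitudes are arbitrary subject to $1\le\sqrt s\,|x_j|\le L$ for $j\in S$.
3. Given the support and magnitudes, the phases are independent and uniform.

A common shift of all frequencies by $v$ replaces $x$ by $x^v=(x_je_j(v))_j$ and leaves the caustics unchanged. As in the treatment of complex signals in [1], we disregard this linear phase and use
$$\operatorname{dist}(\hat x,x)=\inf_{v\in\mathbb R^d}\|\hat x-x^v\|\ \ge\ \big\||\hat x|-|x|\big\| .$$
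The upper bound will control the left side. The lower bound will hold even for the right side, which is the error in the magnitude image.

Finally, define
$$I(\lambda)=\begin{cases}\lambda^{(d-5)/2},&d\le4,\\ \log(2+1/\lambda),&d=5,\\ 1,&d\ge6,\end{cases}\qquad\qquad M_*=s\log N+\frac{s}{\epsilon^2I(\epsilon+\sigma)} .$$
The function $I$ is non-increasing, and $I(a\lambda)\ge a^{-3/2}I(\lambda)$ for $a\ge1$.

## III. Recovery Algorithm

The algorithm first finds the support and a rough estimate by averaging. It then repeatedly compares fresh measurements with the caustics of its current estimate.

**Patches.** Let $\mathcal H$ be the Sobolev space $H^{d+4}([-2,2]^d;\mathbb C)$, which embeds in $C^4$. Functions on this cube are measured in the norm of $\mathcal H$. Let $U=(u,\varphi)$, where $u$ is uniform on $\Omega$ and $\varphi$ is an independent uniform angle. The *patch* of $z\in\mathbb C^S$ at $U$ is
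$$z_U(t)=e^{\iota\varphi}f_z(u+t).$$
The algorithm draws an angle $\varphi$ for each measurement $y$ and forms $Y=e^{\iota\varphi}y$. Given $U$, this has the law of $x_U(\delta)+\sigma\eta$.

**Folds.** Write $t=(t_1,t_\perp)$ and let $G^\circ(t)=t_1+\iota|t_\perp|^2$. Fix a small constant $\theta$, and suppose $\|G-G^\circ\|\le2\theta$.

For $|a|\le7/4$, the level set $\{G_R=a\}$ is a graph over $t_\perp$. On it, $G_I$ is a function of $t_\perp$ with Hessian between $\mathrm{Id}$ and $3\,\mathrm{Id}$. Let $\tau_G(a)$ be the point of the level set that minimizes $G_I$, and let $b_G(a)$ be the minimum. The graph of $b_G$ is the caustic. Extend $b_G$ to $\mathbb R$ with bounded $C^2$ norm, and define the *depth* of $y\in\mathbb C$ by
$$D_G(y)=y_I-b_G(y_R).$$
For small $\theta$, the implicit function theorem gives the following facts, uniformly in $G$.

* **(F1)** The functions $\tau_G$ and $b_G'$ are bounded in $C^1$, and their values are Lipschitz in $G$. At $\tau_G(a)$ we have $\nabla G_I=b_G'(a)\nabla G_R$.
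* **(F2)** Put $\tilde t=t_\perp-\tau_G(G_R(t))_\perp$. On $[-\frac32,\frac32]^d$, the map $t\mapsto(G_R(t),\tilde t)$ is within $C\theta$ of the identity in $C^1$, and $D_G(G(t))\asymp|\tilde t|^2\asymp|t-\tau_G(G_R(t))|^2$.

Adding $H$ to $G$ moves the caustic, to first order, by
$$\ell_{G,a}(H)=H_I(\tau_G(a))-b_G'(a)H_R(\tau_G(a)).$$

**The statistic.** Let $\chi(G)=\min\{1,(2-\|G-G^\circ\|/\theta)_+\}$. Fix a smooth $w:\mathbb R\to[0,1]$ that equals $1$ on $[-r/8,r/8]$ and vanishes outside $[-r/4,r/4]$. Put
$$\psi_\lambda(D)=-\int_D^\infty\frac{d\zeta}{\lambda^2+\zeta^2}.$$
Given an estimate $g\in\mathbb C^S$, set $G=g_U$ and define $\Psi_U(y)\in\mathbb C^S$ by
$$\langle\Psi_U(y),z\rangle=\chi(G)\,w(y_R)\,\psi_\lambda(D_G(y))\,\ell_{G,y_R}(z_U)\qquad(z\in\mathbb C^S). \tag{2}$$
It is zero whenever either cutoff vanishes.

**Algorithm 1** (target accuracy $\epsilon$; the constants $C_0,c_1,c_2,K,\mu$ are fixed in Section IV-E).

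1. From the first $M'=\lceil M/2\rceil$ measurements, compute
$$\tilde x_j=\frac{1}{M'\,\mathbb E e_j(\delta)}\sum_{i\le M'}y_i\overline{e_j(u_i)} .$$
Take $\{j:|\tilde x_j|\ge1/(2\sqrt s)\}$ as the support, and let $g_0$ be the restriction of $\tilde x$ to it.
2. Put $\epsilon_m=C_0(1-c_1)^m\sqrt{s/M}$. For $m=0,1,\dots$, as long as $\epsilon_m>\epsilon$:
   * Set $g=g_m$ and $\lambda=K\epsilon_m+\sigma$.
   * Take $M_m=\lfloor c_2M(\epsilon/\epsilon_m)^{1/4}\rfloor$ unused measurements. For each, simulate $Y_i'=g_{U_i}(\delta_i')+\sigma\eta_i'$ with fresh $\delta'_i,\eta'_i$.
   * Set $g_{m+1}=g_m+\mu\hat h$, where
$$\hat h=\frac1{M_mI(\lambda)}\sum_i\big(\Psi_{U_i}(Y_i)-\Psi_{U_i}(Y_i')\big).$$
3. Return the last iterate as $\hat x$.

Step 1 inverts the formula for the expected measurement in [1] and costs $O(MN)$ operations. Evaluating (2) requires one explicit quadratic expression in $g$ and one smooth, strongly convex minimization in $k$ variables. The proof tolerates a numerical error of $c_1\epsilon_m$ in each update, so inverse-polynomial precision suffices. The running time is thus polynomial in $M$ and $N$.

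## IV. Theoretical Results

We state the main results in (A). Parts (B)–(D) show that the caustics determine the image stably to first order. Part (E) analyzes the algorithm, and (F) proves the lower bound.

### A. Main Results

**Theorem 1.** *There is a constant $C$ such that the following holds. If $s\ge C$, $0<\epsilon\le1$ and $M\ge CM_*$, then with probability at least $0.9$ Algorithm 1 finds $S$ and returns $\hat x$ with $\operatorname{dist}(\hat x,x)\le\epsilon$.*

For the converse, fix a smooth radial function $\phi_0$ supported in $\{1<|z|<L\}\subset\mathbb C$, with $\int\phi_0^2=1$.

**Theorem 2.** *Let the entries $\sqrt s\,x_j$, $j\in S$, be independent with density $\phi_0^2$. There are constants $c,C$ such that the following holds. If $s\ge C$, $0<\epsilon\le c$ and $M\le cM_*$, then for all fixed $u_1,\dots,u_M\in\mathbb R^d$ and every estimator $\hat x$,*
$$\mathbb P\big(\||\hat x|-|x|\|\le\epsilon\big)\le0.1 .$$

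By conditioning, Theorem 2 also covers random non-adaptive designs. The table in Section I follows by solving $\epsilon^2I(\epsilon+\sigma)\asymp s/M$.

### B. Properties of a Random Support

Put $\beta=\min\{1,2/\alpha-2\}$ and $p=2+\beta$. Then $\beta>0$ and $s\le N^{2/p}$. Moreover, $1+\beta>k/2$ if $d\le4$, and $\beta=1$ if $d=5$.

Let $\Lambda$ be the largest number of pairs in $S^2$ that have the same sum, or the same non-zero difference, modulo $n$.

**Lemma 1.** *Fix a weak neighbourhood $\mathcal V$ of the uniform law on $[-\pi,\pi]^d$. For $s$ large enough, the following hold with probability at least $0.98$.*

* *(a) $(\mathbb E_U\|z_U\|^p)^{1/p}\le C\|z\|$ for all $z\in\mathbb C^S$.*
* *(b) $\Lambda\le Cs/\log^2s$.*
* *(c) The empirical law of $(\omega_j)_{j\in S}$ lies in $\mathcal V$.*
* *(d) $S$ splits into two parts, on each of which $\sum_j\omega_j\omega_j^T\succeq cs\,\mathrm{Id}$.*

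*Proof:* We use Bourgain's theorem [17], [18]. From $N$ orthogonal functions bounded by $1$ on a probability space, retain each independently with probability $N^{2/p-1}$, where $p>2$. Then the best constant $A$ in $\|\sum a_j\phi_j\|_{L^p}\le A\|a\|_2$, over the retained functions, has expectation at most $C_p$.

Apply this to the characters $e_j$ on $\Omega$. With probability at least $1/2$, at least $s$ are retained, and a random $s$-subset of them is uniform. So the expected constant for $S$ is at most $2C_p$. Use Markov's inequality, apply the resulting bound to each derivative of $f_z(u+t)$ for fixed $t$, and integrate in $t$ by Minkowski's inequality. This gives (a) with probability $0.99$.

The pairs with a given sum or non-zero difference form a graph on $\Omega$ with at most $N$ edges, at most one loop, and degrees at most $2$. If $\Lambda\ge3m$, then $S$ contains $m$ disjoint non-loop edges of one of these graphs. This has probability at most $2N\binom Nm(s/N)^{2m}$. For $m=\lceil s/\log^2s\rceil$, that is at most $2N(eN^{\alpha-1}\log^2N)^m$, which tends to zero as $s\to\infty$.

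Parts (c) and (d) follow from the law of large numbers for sampling without replacement, applied to $S$ and to two random halves of it. ♣

### C. Gaussian Approximation of the Patches

Let $\xi_j=\sqrt2e^{\iota\varphi}e_j(u)$ for $j\in S$, and view $\xi$ as a vector in $(\mathbb R^2)^S$. It has mean zero and identity covariance. We have $z_U=\mathcal L_z\xi$, where
$$\mathcal L_z\xi=2^{-1/2}\sum_jz_j\xi_je_j,\qquad\|\mathcal L_z\|_{HS}\le C\|z\| .$$
Let $\xi_*$ be a standard Gaussian vector in $(\mathbb R^2)^S$. We compare $\xi$ with $\xi_*$ in operator norm, so that the comparison applies to all $z$ at once.

**Lemma 2.** *Let $\zeta\in(\mathbb R^2)^S$ have independent blocks, each uniform on a centred circle of radius at most $A/\sqrt s$. For $s$ large in terms of $A$,*
$$\mathbb E_\zeta\Big\|\mathbb E_U\big[e^{\iota\langle\zeta,\xi\rangle}\xi\xi^T\big]-\mathbb E_{\xi_*}\big[e^{\iota\langle\zeta,\xi_*\rangle}\xi_*\xi_*^T\big]\Big\|_{op}\le C_A\sqrt{\frac{\Lambda\log s}{s}} .$$

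*Proof:* Constants in this proof may depend on $A$. Put $\Phi=\exp(|\zeta|^2/2+\iota\langle\zeta,\xi\rangle)$ and $q(\zeta)=\mathbb E_U\Phi$. The matrix in the statement is $-\nabla^2[e^{-|\zeta|^2/2}(q-1)]$. It therefore suffices to bound $q-1$, $\nabla q$ and $\nabla^2q$.

*Derivatives.* Let $B$ be real symmetric. Then $\langle B\xi,\xi\rangle-\operatorname{tr}B$ is a linear combination of the functions $\xi_j\bar\xi_l$ with $j\ne l$, $\xi_j\xi_l$ and $\bar\xi_j\bar\xi_l$. Each character of $U$ occurs at most $\Lambda$ times among these. Hence the $L^2$ norm of this combination is at most $C\sqrt\Lambda\|B\|_F$. By duality, every scalar function $X$ of $U$ satisfies
$$\|\mathbb E_U[X(\xi\xi^T-\mathrm{Id})]\|_F\le C\sqrt\Lambda\|X\|_{L^2},\qquad|\mathbb E_U[X\xi]|\le\|X\|_{L^2}.$$
With $\mathbf p=\zeta+\iota\xi$ and a real unit vector $v$, differentiation gives
$$\nabla q=\mathbb E_U[\Phi\mathbf p],\qquad\nabla^2q=\mathbb E_U[\Phi(\mathbf p\mathbf p^T+\mathrm{Id})],$$
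$$\partial_v\nabla^2q=\mathbb E_U[\Phi\,(v^T\mathbf p)(\mathbf p\mathbf p^T+\mathrm{Id})]+v(\nabla q)^T+(\nabla q)v^T.$$
Thus, for $|\zeta|\le A$,
$$|\nabla q|\le C,\qquad\|\nabla^2q\|_F+\|\partial_v\nabla^2q\|_F\le C\sqrt\Lambda. \tag{3}$$

*Fluctuations.* Write the angle of $\zeta_j$ as $2\pi$ times the normal distribution function of a standard Gaussian $\mathsf g_j$. The vectors $\partial\zeta/\partial\mathsf g_j$ are orthogonal and have length at most $C/\sqrt s$. By (3) and the Gaussian Poincaré inequality, $q$ and $\nabla q$ have total variance at most $C\Lambda/s$.

Let $X$ be the real or imaginary part of $\nabla^2q$, and let $\mathsf g'$ be an independent copy of $\mathsf g$. The Maurey–Pisier inequality [19] and the bound for matrix Gaussian series [20] state, respectively, that
$$\mathbb E\|X-\mathbb EX\|_{op}\le\frac\pi2\,\mathbb E\Big\|\sum_j\mathsf g_j'\,\partial_{\mathsf g_j}X\Big\|_{op}\le C\sqrt{\log s}\ \mathbb E\Big\|\sum_j(\partial_{\mathsf g_j}X)^2\Big\|_{op}^{1/2}.$$
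By the symmetry of third derivatives,
$$\sum_j|(\partial_{\mathsf g_j}X)v|^2\le\frac Cs\|\partial_v\nabla^2q\|_F^2\le\frac{C\Lambda}s .$$
All three fluctuations therefore have the required size.

*Means.* Fix $U$. By rotation invariance,
$$\kappa_j:=\mathbb E_\zeta e^{\iota\langle\zeta_j,\xi_j\rangle}=1-\tfrac12|\zeta_j|^2+O(s^{-2}),\qquad\mathbb E_\zeta[\zeta_je^{\iota\langle\zeta_j,\xi_j\rangle}]=\iota\kappa_ja_j\xi_j,$$
where $\kappa_j$ and $a_j=O(1/s)$ do not depend on $U$. So $\mathbb E_\zeta\Phi=1+O(1/s)$ is also independent of $U$.

Under the complex product weight $\Phi/\mathbb E_\zeta\Phi$, the block $\mathbf p_j$ has mean $\iota(1+a_j)\xi_j$. The covariance of $\mathbf p$ under this weight is block diagonal with norm $O(1/s)$. Averaging over $U$ now gives $\mathbb Eq=1+O(1/s)$, $\mathbb E\nabla q=0$ and $\|\mathbb E\nabla^2q\|_{op}=O(1/s)$. ♣

### D. Stability of the Image Given Its Caustics

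We measure the displacement of a caustic by the quadratic form
$$Q(G;H)=\chi(G)\int w(a)\,\ell_{G,a}(H)^2\,da .$$
By (F1), $G\mapsto Q(G;\cdot)$ is bounded and Lipschitz in operator norm.

For $v\in\mathbb C^d$, put $Tv=(-\iota(\omega_j\cdot v)x_j)_{j\in S}$. Lemma 1(d) gives $\|Tv\|\asymp|v|$. The space $\mathcal T=T\mathbb R^d$ is tangent at $x$ to the family $x^v$. We show that every direction orthogonal to $\mathcal T$ moves the caustics.

**Lemma 3.** *For a suitable $\mathcal V$, suppose that (c) and (d) of Lemma 1 hold. Let $F=\mathcal L_x\xi_*$ and $H=\mathcal L_z\xi_*$. Then $\mathbb EQ(F;H)\ge c\|z\|^2$ for all $z\in\mathbb C^S$ with $z\perp\mathcal T$.*

*Proof: Step 1: folds occur.* For each $\theta'>0$ there are $\mathcal V$ and $c(\theta')>0$ such that
$$\mathbb P(\|F-G^\circ\|<\theta')\ge c(\theta'). \tag{4}$$
Otherwise, take a sequence of images whose empirical laws tend to the uniform law and for which this probability tends to zero. Along a subsequence, the measures placing mass $|x_j|^2$ at $\omega_j$ converge to a measure that dominates the uniform law.

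The map $\omega\mapsto e^{-\iota\omega\cdot t}$ is continuous into $\mathcal H$. Hence the covariances of $F$ converge in trace norm, and the Gaussian laws converge weakly. The exponentials with $\omega\in[-\pi,\pi]^d$ have dense complex span in $\mathcal H$, because their closed span contains all polynomials. The limit law therefore has full support. This contradicts the portmanteau theorem.

*Step 2: a pointwise expression.* Suppose $\|G-G^\circ\|\le\theta$ and $|t|\le r/16$. Write $J=\nabla G(t)\in\mathbb C^d$ as
$$J=(1+\iota\kappa)J_R+\iota(0,V),\qquad\kappa\in\mathbb R,\ V\in\mathbb R^k .$$
Here $V$ is the gradient of $G_I$ along the level set of $G_R$, in the coordinates $t_\perp$. Strong convexity gives $|\tilde t|\le|V|$. By (F1),
$$X:=H_I(t)-\kappa H_R(t)=\ell_{G,G_R(t)}(H)+O(|V|\,\|H\|).$$
Changing variables by (F2), we obtain for all $G,H$ and small $\varrho>0$
$$\varrho^{-k}\int_{|t|\le r/16}\mathbf 1\{\|G-G^\circ\|\le\theta,\ |V|\le\varrho\}\,X^2\,dt\le CQ(G;H)+C\varrho^2\|H\|^2. \tag{5}$$

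*Step 3: conditioning on the gradient.* Take $G=F$ and fix $t$. Then $J$ is Gaussian with covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. Hence $\mathbb E[F\mid J]=\mathcal RJ$ for a linear map with $\|\mathcal R\|\le C$. The event
$$\mathcal E=\{\|F-G^\circ-\mathcal R(J-\nabla G^\circ(t))\|\le\theta/2\}$$
is independent of $J$. It contains $\{\|F-G^\circ\|<c\theta\}$, so $\mathbb P(\mathcal E)\ge c$ by (4). If $|t|$ and $|J-(1,0,\dots,0)|$ are below a small constant, then $\mathcal E$ implies $\|F-G^\circ\|\le\theta$.

Given $J$, the variable $X$ is Gaussian. Every non-zero Gaussian variable, centred or not, satisfies $\mathbb P(|X|\le a\|X\|_{L^2})\le Ca$. Therefore
$$\mathbb E[X^2\mathbf 1_{\mathcal E}\mid J]\ge c\,\mathbb E[X^2\mid J].$$

Decompose $z=Tv+z'$ with $v\in\mathbb C^d$ and $z'\perp T\mathbb C^d$. Then $H(t)=v\cdot J+H'$, where $H'$ is circular Gaussian, is independent of $J$, and has $\mathbb E|H'|^2=\|z'\|^2$. Since $X$ is the imaginary part of $(1-\iota\kappa)H(t)$, for $J$ as above we have
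$$\mathbb E[X^2\mid J]\ge\tfrac12\|z'\|^2+\tfrac12(J_R\cdot v_I)^2-C|V|^2|v|^2 .$$

Near $(1,0,\dots,0)$, the variables $(J_R,\kappa,V)$ are smooth coordinates, and their density is at least $c$. Take expectations in (5). Restrict $t$, $J_R$ and $\kappa$ to small fixed balls, integrate over $|V|\le\varrho$, and let $\varrho\to0$. This gives
$$\mathbb EQ(F;H)\ge c(\|z'\|^2+|v_I|^2)\ge c\|z-Tv_R\|^2\ge c\|z\|^2.\qquad♣$$

**Lemma 4.** *For $s\ge C$, with probability at least $0.97$ the conclusions of Lemma 1 hold and*
$$\mathbb E_UQ(x_U;z_U)\ge c\|z\|^2\qquad\text{for all }z\in\mathbb C^S,\ z\perp\mathcal T. \tag{6}$$

*Proof:* Condition on a support as in Lemma 1 and on the magnitudes. By Lemma 3, it suffices to show that
$$\sup_{\|z\|=1}\big|\mathbb E_UQ(\mathcal L_x\xi;\mathcal L_z\xi)-\mathbb E_{\xi_*}Q(\mathcal L_x\xi_*;\mathcal L_z\xi_*)\big|\to0 \tag{7}$$
in probability as $s\to\infty$, uniformly in the conditioning.

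Let $\mathcal K$ be the ball of radius $R$ in $H^{d+5}$, which is compact in $\mathcal H$. Each of $\mathcal L_x\xi$ and $\mathcal L_x\xi_*$ lies outside $\mathcal K$ with probability at most $C/R^2$.

Choose a finite-rank orthogonal projection that moves each point of $\mathcal K$ by at most $1/R$. On its range, $Q$ is continuous and compactly supported. Periodize it on a large box, take a Fejér mean, and compose with the projection. The result is a finite sum
$$\tilde Q(G;\cdot)=\sum_\nu e^{\iota\langle\phi_\nu,G\rangle}Q_\nu(\cdot),$$
with $\phi_\nu\in\mathcal H$ and bounded complex quadratic forms $Q_\nu$ that do not depend on $x$, $s$ or $N$. It is bounded by $C$ everywhere and is within $C/R$ of $Q$ on $\mathcal K$. By Hölder's inequality and Lemma 1(a), replacing $Q$ by $\tilde Q$ changes (7) by at most $C(R^{-1}+R^{-2\beta/p})$.

For each $\nu$, the vector $\zeta=\mathcal L_x^T\phi_\nu$ satisfies the hypothesis of Lemma 2, because the phases of $x$ are uniform. The matrix $\mathcal L_z^TQ_\nu\mathcal L_z$ has trace norm at most $C\|Q_\nu\|$. By Lemma 2 and Lemma 1(b), the expression (7) for $\tilde Q$ has expectation at most $C_R/\sqrt{\log s}$. Let $s\to\infty$ and then $R\to\infty$. ♣

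### E. Convergence of Algorithm 1

Fix an image that satisfies the conclusions of Lemma 4.

**Lemma 5.** *Let $d\le5$. Consider one round of the algorithm with $\|g-x\|\le c$ and $\sigma\le\lambda\le c$. Let $|v|\le r/2$, and suppose that $h=x^v-g$ has $\|h\|\le\lambda$. Write $I=I(\lambda)$. There is a symmetric operator $A$ with $0\preceq A\preceq C\,\mathrm{Id}$ and $\langle Az,z\rangle\ge c\|z\|^2$ for $z\perp\mathcal T$, such that*
$$\|\mathbb E\hat h-Ah\|\le C\|h\|\Big[\Big(\frac{\|h\|}\lambda\Big)^\beta+I^{-1/4}\Big]+\frac{C|v|}I,\qquad\mathbb E\|\hat h-\mathbb E\hat h\|^2\le\frac{Cs}{M_mI}.$$

*Proof:* Fix a unit vector $z$, and put $G=g_U$, $H=h_U$ and $Z=z_U$. Only those $U$ with $\chi(G)>0$ contribute, and we drop the subscript $G$. With $t=\delta-v$, the measurement is
$$Y=Y_0+H(t),\qquad Y_0=G(t)+\sigma\eta .$$
Put $a=(Y_0)_R$, $\rho=\lambda+D(G(t))$ and $R=1+|\eta|$. By (F2), $\rho\asymp\lambda+|\tilde t|^2$. Integration over $\tilde t\in\mathbb R^k$ and the choice of $\beta$ give
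$$\mathbb E_t\rho^{-2}\le CI,\qquad\mathbb E_t\rho^{-1-\beta}\le C\lambda^{1-\beta}I,\qquad\mathbb E_t\rho^{-3/2}\le CI^{3/4}. \tag{8}$$
The third bound follows from the first by Jensen's inequality. Since $D$ is Lipschitz, every $y$ satisfies
$$\frac1{\lambda+D(y)_+}\le\frac C\rho\Big(1+\frac{|y-G(t)|}\lambda\Big). \tag{9}$$
Also, $|t-\tau(a)|\le CR\sqrt\rho$ whenever $w(a)\ne0$.

*Variance.* We have $|\psi_\lambda(D)|\le C/(\lambda+D_+)$. By (9),
$$\|\Psi_U(Y)\|^2\le Cs\,(R+\|H\|/\lambda)^2\rho^{-2}.$$
Its expectation is at most $CsI$. The same bound holds for $Y'$, which proves the variance estimate.

*The shift.* The laws of $Y_0$ and $Y'$ differ only because $t$ ranges over a shifted cube. The symmetric difference of the two cubes has volume at most $C|v|$ and lies in $\{r/2\le|t|_\infty\le3/2\}$. There, either $|G_R(t)|\ge r/3$ or $D(G(t))\ge c$. So $|w\psi_\lambda|\le C$ unless $\sigma|\eta|\ge c$. This exception has probability at most $C\sigma\le C\lambda$, and $|\psi_\lambda|\le\pi/\lambda$ always. Hence
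$$|\mathbb E\langle\Psi_U(Y_0)-\Psi_U(Y'),z\rangle|\le C|v|. \tag{10}$$

*Linearization.* For all real $D$ and $\Delta$,
$$|\psi_\lambda(D+\Delta)-\psi_\lambda(D)-\psi_\lambda'(D)\Delta|\le\frac C\lambda\Big(\frac{|\Delta|}{\lambda+D_+}\Big)^{1+\beta}. \tag{11}$$
If $|\Delta|\le(\lambda+D_+)/2$, this follows from $|\psi_\lambda''(D)|\le C(\lambda+|D|)^{-3}$. Otherwise, bound the three terms separately.

Let $\mathsf m(\cdot)=\chi(G)w(\cdot)\ell_{\cdot}(Z)$, whose $C^1$ norm is at most $C\|Z\|$. Put $D_0=D(Y_0)$ and $\Delta=D(Y)-D_0$, so that $|\Delta|\le C\|H\|$. Then
$$\langle\Psi_U(Y)-\Psi_U(Y_0),z\rangle=[\psi_\lambda(D_0+\Delta)-\psi_\lambda(D_0)]\,\mathsf m(Y_R)+\psi_\lambda(D_0)[\mathsf m(Y_R)-\mathsf m(a)].$$
Expand $b$ to first order, and replace $H(t)$ by $H(\tau(a))$. Using $\min(\|H\|,\|H\|^2)\le\|H\|^{1+\beta}$, we get
$$\Delta\,\mathsf m(Y_R)=\ell_a(H)\,\mathsf m(a)+O\big(\|Z\|\,[\|H\|^{1+\beta}+R\sqrt\rho\,\|H\|]\big).$$
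By (9), $|\psi_\lambda(D_0)|\le CR/\rho$ and $\psi'_\lambda(D_0)\le CR^2/\rho^2$. Combining these bounds with (11) and $\lambda\le\rho\le C$ gives
$$\begin{aligned}\langle\Psi_U(Y)-\Psi_U(Y_0),z\rangle={}&\chi(G)w(a)\psi_\lambda'(D_0)\,\ell_a(H)\ell_a(Z)\\&+O\Big(R^3\|Z\|\Big[\frac{\|H\|^{1+\beta}}{\lambda\rho^{1+\beta}}+\frac{\|H\|}{\rho^{3/2}}\Big]\Big).\end{aligned}\tag{12}$$
Define $A$ by
$$\langle Az',z\rangle=I^{-1}\,\mathbb E[\chi(G)w(a)\psi'_\lambda(D_0)\ell_a(z'_U)\ell_a(z_U)].$$
Hölder's inequality and Lemma 1(a) give $\mathbb E_U[\|Z\|\|H\|^{1+\beta}]\le C\|h\|^{1+\beta}$. The estimate for $\mathbb E\hat h-Ah$ now follows from (8), (10) and (12).

*The operator.* Since $\psi'_\lambda>0$, (8) gives $0\preceq A\preceq C\,\mathrm{Id}$.

For the lower bound, fix $\eta$ with $|\eta|\le1$. Then $\psi_\lambda'(D_0)\ge c(\lambda+|\tilde t|^2)^{-2}$. By (F2), the pair $(a,\tilde t)$ has density at least $c$ on $\{|a|\le r/4,\ |\tilde t|\le r/4\}$. Integration over $\tilde t$ contributes at least $cI$. Therefore
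$$\langle Az,z\rangle\ge c\,\mathbb E_UQ(g_U;z_U).$$
As $Q$ is bounded and Lipschitz, replacing $g$ by $x$ changes this expectation by at most
$$C\,\mathbb E_U[\|(g-x)_U\|^\beta\|z_U\|^2]\le C\|g-x\|^\beta.$$
Inequality (6) completes the proof. ♣

*Proof of Theorem 1: Initialization.* Because $r<1$, the number $\mathbb Ee_j(\delta)=\prod_{l=1}^d\frac{\sin r\omega_{j,l}}{r\omega_{j,l}}$ is at least $c$. So $\tilde x_j$ is unbiased and has variance at most $C/M$. Since $|f_x|\le L\sqrt s$, Bernstein's inequality and a Gaussian tail bound give
$$\mathbb P\big(|\tilde x_j-x_j|\ge1/(4\sqrt s)\big)\le Ce^{-cM/s}.$$
For $M\ge Cs\log N$ and a suitable $C_0$, Step 1 thus finds $S$ and achieves $\|g_0-x\|\le\epsilon_0$ with probability at least $0.98$.

Put $\Xi=M\epsilon^2I(\epsilon+\sigma)/s$. Enlarging the constant in the theorem makes $\Xi$ as large, and $\epsilon_0$ as small, as we wish. Let $\sigma_0$ be a small constant chosen below. If $d\ge6$ or $\sigma\ge\sigma_0$, then $I(\epsilon+\sigma)\le C$. In that case $\epsilon_0\le\epsilon$ and we are done. Assume from now on that $d\le5$ and $\sigma<\sigma_0$.

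*Iteration.* Choose the constant $\mu$ so that $\mu A\preceq\mathrm{Id}$ in Lemma 5. For $z\perp\mathcal T$,
$$\|(\mathrm{Id}-\mu A)z\|^2\le\|z\|^2-\mu\langle Az,z\rangle\le(1-4c_1)^2\|z\|^2,$$
which fixes $c_1>0$. Choose $c_2$ so that $\sum_mM_m\le M/3$. This is possible because the terms $(\epsilon/\epsilon_m)^{1/4}$ are geometric and at most $1$. Since $M\ge c\,\Xi s\epsilon^{-1/2}$, the rounding in $M_m$ loses at most a factor of $2$.

We claim that there are shifts $v_m$, with $v_0=0$, such that
$$\|x^{v_m}-g_m\|\le\epsilon_m,\qquad|v_{m+1}-v_m|\le C\epsilon_m .$$
In particular, $|v_m|$ and $\|g_m-x\|$ remain $O(\epsilon_0)$.

Given $v_m$, write $x^{v_m}-g_m=z+Tv'$ with $z\perp\mathcal T$ and $v'\in\mathbb R^d$. Then $\|z\|\le\epsilon_m$ and $|v'|\le C\epsilon_m$. Put $v_{m+1}=v_m-v'$. Taylor's formula gives
$$h:=x^{v_{m+1}}-g_m=z+O(\epsilon_0\epsilon_m).$$
These quantities depend only on earlier batches, so Lemma 5 applies conditionally. It gives
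$$\|x^{v_{m+1}}-g_{m+1}\|\le(1-4c_1)\epsilon_m+C\epsilon_m\Big[\epsilon_0+K^{-\beta}+I(\lambda)^{-1/4}+\frac{\epsilon_0}{\epsilon_mI(\lambda)}\Big]+\mu\|\hat h-\mathbb E\hat h\|. \tag{13}$$
Since $\lambda\le K(\epsilon_m/\epsilon)(\epsilon+\sigma)$, we have
$$\epsilon_m^2I(\lambda)\ge K^{-3/2}(\epsilon_m/\epsilon)^{1/2}\,\Xi\,s/M. \tag{14}$$
So the last term in the bracket is at most $CK^{3/4}\Xi^{-1/2}$.

Recall that $I(\lambda)\to\infty$ as $\lambda\to0$ when $d\le5$. Choose $K$ large, then $\sigma_0$ small, and finally the constant in the theorem large. The middle term of (13) is then at most $c_1\epsilon_m$.

By Chebyshev's inequality and (14), the last term of (13) exceeds $c_1\epsilon_m$ with probability at most $CK^{3/2}\Xi^{-1}(\epsilon/\epsilon_m)^{1/4}$. These probabilities sum to at most $0.01$. Outside these events, (13) is at most $\epsilon_{m+1}-c_1\epsilon_m$, which closes the induction. The total failure probability is at most $0.03+0.02+0.01$. ♣

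### F. Lower Bound for All Estimators

The idea is to move the image and the perturbations together, leaving the data unchanged. This is difficult only for measurements taken near a fold, so we first count those.

Fix the base frequencies and a support that satisfies Lemma 1(d). For one measurement, let $J$ be the real $2\times d$ Jacobian of $f_x$ at $u+\delta$, with columns $J_l$. Here $\delta_l$ denotes the $l$-th coordinate of $\delta$. Define
$$\Theta=\operatorname{diag}(r^2-\delta_l^2),\qquad\Gamma=J\Theta J^T,\qquad\gamma=1/\operatorname{tr}\Gamma^{-1},\qquad W=1+|J|+|\nabla^2f_x(u+\delta)|,$$
with $\gamma=0$ if $\Gamma$ is singular. Thus $\gamma$ is within a factor of $2$ of the least eigenvalue of $\Gamma$. For a function $\phi:\mathbb R^d\to\mathbb R^2$, put
$$v^\phi=\Theta J^T\Gamma^{-1}\phi(u+\delta).$$
This vector field satisfies $Jv^\phi=\phi(u+\delta)$ and is tangent to the faces of $[-r,r]^d$.

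**Lemma 6.** *Let $s\ge C$ and $0<\lambda\le1$. With expectations over $x$ and $\delta$,*
$$\mathbb E[W^2\mathbf 1_{\gamma\le2\lambda}]\le C\lambda^{k/2}\le C\lambda^2I(\lambda),\qquad\mathbb E[W^2\gamma^{-2}\mathbf 1_{\gamma\ge\lambda}]\le CI(\lambda). \tag{15}$$
*Suppose that $|\phi|+|\nabla\phi|\le C$, and let $\partial_h$ be the derivative in $x$ along a real coordinate vector $h$ of $\mathbb C^S$. Where $\gamma>0$,*
$$\gamma\,|\operatorname{div}_\delta v^\phi|+|v^\phi\cdot\nabla_\delta\gamma|+|\partial_h\gamma|\le CW. \tag{16}$$

*Proof:* Fix $\delta$, and split $J=J'+J''$ according to Lemma 1(d). The density $\phi_0^2$ is smooth and compactly supported, so its characteristic function is at most $(1+c|\cdot|^2)^{-1}$ in modulus. At $\zeta\in\mathbb C^d$, the characteristic function of $J'$ is therefore bounded by
$$\prod_j(1+c|\zeta\cdot\omega_j|^2/s)^{-1}\le(1+c|\zeta|^2/s)^{-cs},$$
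where we used the concavity of the logarithm. The integral of the right side is bounded for $s\ge C$. So $J'$ has a bounded density, and likewise $J''$.

We have $W\le W'+W''$, where each term depends on one part of $S$ and has bounded moments of every fixed order. Conditioning on that part shows that
$$\mathbb E[W^{d+4}\mathbf 1_{J\in E}]\le C\operatorname{vol}(E)\qquad\text{for every Borel set }E .$$

Suppose $|J|\le R$, with $R\ge1$, and $\gamma\le2\lambda$. Take a net of the unit circle with spacing $\sqrt\lambda/R$. Some $\nu$ in the net satisfies $|\nu^TJ_l|\le C\sqrt{\lambda/\Theta_{ll}}$ for all $l$. The set of such $J$ therefore has volume at most $CR^{d+1}\lambda^{k/2}(\det\Theta)^{-1/2}$.

Sum over dyadic ranges of $|J|$, using $W\ge|J|$. Then integrate over $\delta$, noting that $(\det\Theta)^{-1/2}$ is integrable. This proves the first bound in (15). The second follows by summing over dyadic ranges of $\gamma$.

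For (16), put $B=J\Theta^{1/2}$. Then
$$\|B^T\Gamma^{-1}B\|\le1,\qquad\|\Gamma^{-1}B\|\le\gamma^{-1/2},\qquad\|\Gamma^{-1}\|\le\gamma^{-1},$$
$$\partial_l\Gamma=-2\delta_lJ_lJ_l^T+(\partial_lJ)\Theta J^T+J\Theta(\partial_lJ)^T .$$
In $\partial_lv_l^\phi$, the terms that differentiate $\Theta$, $J$ or $\phi$ are $O(W/\gamma)$. The remaining term is $-\Theta_{ll}J_l^T\Gamma^{-1}(\partial_l\Gamma)\Gamma^{-1}\phi$. The displayed norm bounds make each of its three parts $O(W/\gamma)$.

Next, $d\gamma=\gamma^2\operatorname{tr}(\Gamma^{-1}\,d\Gamma\,\Gamma^{-1})$. A change $dJ$ thus contributes at most $C\gamma^{1/2}|dJ|$. Along $h$ we have $|dJ|\le C$, and $\gamma^{1/2}\le W$. Along $v^\phi$ we have $|dJ|\le CW\gamma^{-1/2}$. Finally, the change of $\Theta$ along $v^\phi$ contributes at most $C\gamma^2\sum_l|v_l^\phi|\,|\Gamma^{-1}J_l|^2$. This is $O(W)$, because $|v_l^\phi|\le C\Theta_{ll}W/\gamma$ and $\Theta_{ll}|\Gamma^{-1}J_l|^2\le1/\gamma$. ♣

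*Proof of Theorem 2:* Condition on Lemma 1(d), which has probability at least $0.98$. Let $\Xi=M\epsilon^2I(\epsilon+\sigma)/s$ as before. The hypothesis implies that $\Xi\le2c$ or $M\le2cs\log N$. We show that in either case the conditional probability of success is at most $0.05$.

*Step 1: marking measurements near folds.* Reveal $S$ to the estimator, and put $\lambda=\max(\epsilon,\sigma)$. Fix a smooth $\vartheta$ that equals $0$ on $[0,1]$ and $\pi/2$ on $[2,\infty)$. Let $q_i=\sin^2\vartheta(\gamma_i/\lambda)$. Given $x$ and the perturbations, mark each measurement independently with probability $1-q_i$.

For $h\in\mathbb C^S$, define a vector field $V_h$ on the variables $(x,\delta_i,\eta_i)$ as follows.

* It moves $x$ with velocity $h$.
* For unmarked $i$, it moves $\delta_i$ with velocity $-v_i^{f_h}$.
* For marked $i$, and only if $\sigma>\epsilon$, it moves $\eta_i$ with velocity $-f_h(u_i+\delta_i)/\sigma$.

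If $\sigma>\epsilon$, let $\Pi=\mathrm{Id}$. Otherwise, let $\Pi$ be the orthogonal projection onto
$$\{h:f_h(u_i+\delta_i)=0\text{ for all marked }i\}.$$
For $h$ in the range of $\Pi$, the field $V_h$ leaves all the data unchanged. By (15), the real codimension $\mathsf n$ of this range satisfies $\mathbb E\mathsf n\le C\Xi s$.

The divergence of $V_h$ with respect to the joint density is $\langle Z,h\rangle$, where $Z=Z_0+\sum_iZ_i$. Here $Z_0$ is the gradient of the logarithm of the prior density, and
$$\langle Z_i,h\rangle=\begin{cases}\big[\partial_hq_i-\operatorname{div}_{\delta_i}(q_iv_i^{f_h})\big]/q_i,&i\text{ unmarked},\\[1mm] -\partial_hq_i/(1-q_i)+\langle\eta_i,f_h(u_i+\delta_i)\rangle/\sigma,&i\text{ marked}.\end{cases}$$
The term containing $\eta_i$ is present only if $\sigma>\epsilon$.

Given $x$, the vectors $Z_1,\dots,Z_M$ are independent. They have mean zero: the two terms in $\partial_hq_i$ cancel, and the divergence integrates to zero by tangency. Moreover,
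$$(dq/d\gamma)^2\le Cq(1-q)\gamma^{-2}\mathbf 1_{\gamma\ge\lambda}.$$
By Lemma 6, each real coordinate of $Z_i$ thus has second moment at most $CI(\lambda)$. Since $\mathbb E\|Z_0\|^2\le Cs^2$,
$$\mathbb E\|Z\|\le C\big(s+\sqrt{MsI(\lambda)}\big). \tag{17}$$

*Step 2: integration by parts.* Let $b(y)\in\mathbb R^S$ be a smooth, compactly supported function of the data. Define
$$\varrho=\||x|-b(y)\|,\qquad\mathbf a=e^{-\varrho^2/\epsilon^2}\nabla_x(\varrho^2/2),$$
where derivatives in $x$ hold $y$ fixed. Then $\|\mathbf a\|\le\epsilon$.

Condition on the marks and on the marked perturbations, which fixes $\Pi$. For each $h$ in an orthonormal basis of its range, integrate $\langle\mathbf a,h\rangle$ by parts along $V_h$. There are no boundary terms, because the prior is compactly supported and the fields are tangent to the cubes. Summing over $h$ and taking expectations gives
$$\mathbb E\operatorname{tr}(\Pi\nabla_x\mathbf a)=-\mathbb E\langle\Pi\mathbf a,Z\rangle\le\epsilon\,\mathbb E\|Z\|. \tag{18}$$

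The Hessian of $\varrho^2/2$ has eigenvalue $1$ in the $s$ radial directions. Its angular eigenvalues are $(|x_j|-b_j)/|x_j|$, whose absolute values sum to at most $s\varrho$. Hence
$$\operatorname{tr}(\Pi\nabla_x\mathbf a)\ge e^{-\varrho^2/\epsilon^2}\big(s-\mathsf n-s\varrho-2\varrho^2/\epsilon^2\big)\ge se^{-\varrho^2/\epsilon^2}-\mathsf n-s\epsilon-1 .$$
Together with (17) and (18), this yields
$$\mathbb P(\varrho\le\epsilon)\le e\,\mathbb Ee^{-\varrho^2/\epsilon^2}\le C\big(\epsilon+1/s+\Xi+\sqrt\Xi\big).$$
Every measurable $b$ is an almost sure limit of smooth, compactly supported functions. By dominated convergence, the bound holds for $b=(|\hat x_j|)_{j\in S}$. This settles the case $\Xi\le2c$.

*Step 3: the cost of the support.* Now let $S$ be unknown and uniform among the supports that satisfy Lemma 1(d). We show that one measurement carries a bounded amount of information.

Let $0<\sigma\le1$, and mark the measurement as above with $\lambda=\sigma$. Fix $x$ and a unit vector $\nu\in\mathbb R^2$. If the measurement is unmarked, move $\delta$ with velocity $v^\nu$. If it is marked, move $\eta$ with velocity $\nu/\sigma$. In both cases $y$ moves with velocity $\nu$. Integration by parts gives
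$$\mathbb E[\partial_\nu\phi(y)\mid x]=-\mathbb E[\phi(y)Z_\nu\mid x]$$
for all test functions $\phi$, where $\mathbb EZ_\nu^2\le CI(\sigma)$ by Lemma 6. So the conditional law of $y$ given $x$ has mean translation Fisher information at most $CI(\sigma)$.

By de Bruijn's identity, the derivative in $\sigma$ of the conditional differential entropy of $y$ is at most $C\sigma I(\sigma)\le C\sigma^{-1/2}$. This is integrable at zero. At $\sigma=1$, the conditional entropy is at least that of $\eta$. It is therefore at least $-C$ for all $\sigma\in(0,1]$.

The unconditional entropy is at most $C$, since $\mathbb E|y|^2\le L^2+2$. So the mutual information between $x$ and one measurement is at most $C$. Lower semicontinuity extends this to $\sigma=0$. By conditional independence, all $M$ measurements carry information at most $CM$.

If $\||\hat x|-|x|\|\le\epsilon\le1/10$, thresholding $|\hat x|$ at $1/(2\sqrt s)$ recovers $S$ with at most $s/25$ errors. At most $(25eN/s)^{s/25}$ supports are that close to a given set. There are at least $\frac12(N/s)^s$ admissible supports, and $N/s\ge N^{1-\alpha}$. Fano's inequality bounds the probability of success by $C(M+1)/(s\log N)$. This settles the second case. ♣

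## V. Conclusions and Discussion

Theorems 1 and 2 show that the sample complexity of model (1) is
$$M\asymp s\log N+\frac{s}{\epsilon^2I(\epsilon+\sigma)}.$$
Independent frequency errors rule out exact recovery of such images, even without additive noise. They are nevertheless much less harmful than noise of the same size. In two dimensions, averaging uses order $s/\epsilon^2$ measurements to reach accuracy $\epsilon$, whereas order $s/\sqrt\epsilon$ suffice beyond the cost of finding the support. This supports the view of [1] that the exact non-linear model should be retained. The advantage is logarithmic in dimension five and disappears in dimension six.

The results concern orders of growth. Algorithm 1 uses only one shape of fold and Lemma 3 uses compactness, so the constants are not explicit and we make no claim about practical performance. The proofs assume random phases, comparable magnitudes, a known perturbation law with $r<1$, and non-adaptive sampling. Real-valued images, wavelet sparsity and radial trajectories are not covered.
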